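# Arbitrary Integral Gain Matrices in Linear Time-Varying Control: A Converse Theorem and Condition Number Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The performance preserving integral controller of Seeber and Tranninger is stabilizing for every symmetric positive definite integral gain if a time-varying loop matrix has a positive semidefinite symmetric part and satisfies an excitation condition. A converse is proven for $l\ge2$ inputs and regular loop matrices. These include all uniformly continuous, boundedly invertible two-input loops, as well as periodic and switched loops that meet continuity and nondegeneracy conditions. Under the same excitation condition, every gain is stabilizing if and only if the uniform time average $\nu$ of the violation of semidefiniteness is zero. In the periodic case, semidefiniteness therefore cannot be relaxed at all. If $\nu>0$, stability is lost at a gain with condition number $O(\nu^{-(l+1)})$, and this order is optimal for $l=2$. For regular loops that switch between finitely many invertible modes and have $l\ge3$, the optimal order is $\nu^{-(l+1)/2}$ up to a logarithmic factor.

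## 1 Introduction

An integral controller is much easier to commission if its gain can be tuned without endangering stability. Seeber and Tranninger (2021) obtain this freedom for linear time-varying plants. Their closed loop is governed by $\dot z=-\Gamma Q(t)z$, where $\Gamma$ is the integral gain and $Q(t)$ is fixed by the plant and a design parameter. They show that every symmetric positive definite $\Gamma$ is stabilizing if the smallest eigenvalue of $Q(t)+Q(t)^T$ is positive on average and nonnegative at all times.

The second requirement looks like an artifact of the Lyapunov function used in the proof. Time-varying systems usually tolerate short unstable phases, and for a single input the average condition alone is sufficient. It is therefore natural to ask how far semidefiniteness can be relaxed for several inputs.

For constant $Q$, this is the classical $H$-stability problem of Arrow and McManus (1958). Necessity of semidefiniteness in that case is due to Ostrowski and Schneider (1962); see also Carlson (1968) and the survey by Kushel (2019). Recent work on freely tunable integral control, such as Casasanta and Simpson-Porco (2026), treats block scalar gains and time-invariant plants. In the time-varying case, the exact criteria of Morgan and Narendra (1977) and Anderson (1977) for adaptive systems take semidefiniteness as a hypothesis. The time-invariant converse does not carry over by freezing time, because one has to exclude that growth in an unstable phase is undone later. Such cancellations do occur for some degenerate loops.

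The present paper proves a time-varying converse under a regularity assumption that rules these cancellations out. It also bounds the condition number at which stability is lost. Examples show that the bound has the optimal order for two inputs, and the optimal exponent for any number of inputs when the loop switches between invertible modes. The proof establishes growth for complex gains and transfers it to real gains by subharmonicity. This strategy is borrowed from the theory of Lyapunov exponents, see Herman (1983), Sorets and Spencer (1991), and Avila (2011).

Sections 2 and 3 fix the notation and the problem. Section 4 states the results. The converse and the upper bounds are proven in Section 5, and the matching examples are constructed in Section 6. Section 7 treats special cases, including loops for which the converse fails, and Section 8 lists open questions.

## 2 Preliminaries

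Norms are Euclidean or induced. The largest real part of the eigenvalues of $M$ is $\alpha(M)$, and $[x]^\pm=\max(\pm x,0)$. A *gain* is a real symmetric positive definite $l\times l$ matrix. The set of gains with condition number at most $\kappa$ is $\mathcal G_\kappa$; their norm is not restricted. The *length* of a set of matrices is its one-dimensional Hausdorff measure. Time-varying matrices are bounded, piecewise continuous and right-continuous on $[0,\infty)$. Uniform exponential stability is abbreviated as UES.

Two standard facts from potential theory are used, see Ransford (1995). If $M(\zeta)$ is holomorphic and invertible, then $\log\|M(\zeta)\|$ is subharmonic. A function that is subharmonic in a half disc and continuous on its closure is bounded by the integral of its boundary values with respect to harmonic measure.

## 3 Problem Statement

### 3.1 Control Loop

Consider the plant $\dot x=A(t)x+B(t)u+F(t)w$ with $u\in\mathbb R^l$, and let $K(t)$ be such that $\dot x=(A-BK)x$ is UES. For $H(t)$ with bounded derivative, the controller of Seeber and Tranninger (2021) is

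$$u=-(K+\Gamma H)x+\Gamma v,\qquad \dot v=\bigl[\dot H+H(A-BK)\bigr]x .$$

With $z=\Gamma(v-Hx)$ and $w=0$, the closed loop consists of $\dot x=(A-BK)x+Bz$ and

$$\dot z=-\Gamma Q(t)z,\qquad Q=HB. \tag{1}$$

It is thus UES if and only if (1) is, in which case $\Gamma$ is called *stabilizing*. Every $Q$ occurs, for instance with $A=-I$, $K=0$, $H=I$, $B=Q$.

Let $L=\sup_t\|Q(t)\|$ and $\lambda(t)=\frac12\lambda_{\min}(Q(t)+Q(t)^T)$. The known sufficient condition for all gains to be stabilizing is that $\lambda(t)\ge0$ for all $t$ and that, for some $\beta>0$ and $T\ge0$,

$$\int_{t_0}^{t_0+\tau}\lambda(t)\,dt\ge\beta\tau\qquad\text{for all }t_0\ge0,\ \tau\ge T. \tag{2}$$

The goal is to relate the *mean violation*

$$\nu=\limsup_{\tau\to\infty}\ \sup_{t_0\ge0}\ \frac1\tau\int_{t_0}^{t_0+\tau}[\lambda(t)]^-\,dt$$

to the *critical condition number* $\kappa_*$, which is the infimum of the condition numbers of all gains that are not stabilizing. If there is no such gain, $\kappa_*=\infty$.

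### 3.2 Class of Loop Matrices

A matrix is called *degenerate* if it is skew-symmetric or has rank at most one. Let $\mathcal Q$ be the closure of the range of $Q$.

**Definition 3.1.** The loop matrix $Q$ is *regular* if $l\ge2$ and the following conditions hold.

- **(R1)** Jumps, if any, are separated by a positive dwell time, and $Q$ has a common modulus of continuity between them. Only finitely many pairs $(Q(t-),Q(t))$ occur at jumps. The two matrices of each pair are nondegenerate and are not negative multiples of each other.
- **(R2)** At least one of the following is true:
  - (a) $l=2$ and all elements of $\mathcal Q$ are invertible;
  - (b) $0\notin\mathcal Q$, the set $\mathcal Q$ has finite length, and its degenerate elements form a set of zero length.

The following loop matrices are regular:

1. every uniformly continuous $2\times2$ matrix with bounded inverse;
2. every periodic Lipschitz matrix that is nowhere zero and almost everywhere nondegenerate;
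3. every scheduled matrix $\hat Q(p(t))$, where $\hat Q$ is Lipschitz, nowhere zero and almost everywhere nondegenerate on a compact interval, and $p$ is uniformly continuous;
4. every matrix that switches with a dwell time between finitely many nondegenerate modes, never from a mode to a negative multiple of it.

## 4 Limits of Free Gain Tuning

### 4.1 Exact Stability Condition

**Theorem 4.1.** *Let $Q$ be regular and satisfy (2). Then every gain is stabilizing if and only if $\nu=0$. If $Q$ is also periodic, this is equivalent to $Q(t)+Q(t)^T$ being positive semidefinite for every $t$.*

The proof is given in Section 5.4. Necessity does not use (2), and sufficiency does not use regularity.

**Remark 4.2.** Let $Q(t)$ be the planar rotation by a continuous periodic angle $\theta(t)$, which models a misaligned actuator, and let $\cos\theta$ have positive mean. Every scalar gain $\Gamma=\gamma I$ is stabilizing, because $\frac{d}{dt}\log\|z\|=-\gamma\cos\theta$. Yet some matrix gain fails as soon as $\cos\theta$ becomes negative, however briefly and slightly.

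### 4.2 Condition Number of Destabilizing Gains

**Theorem 4.3.** *Let $Q$ be regular with $\nu>0$. Then*

$$\kappa_*\le\Bigl(\frac{\pi^2L}{\nu}\Bigr)^{l+1}. \tag{3}$$

*If, in addition, $l\ge3$ and $Q$ takes finitely many values, all invertible and nondegenerate, then*

$$\kappa_*\le C_l\Bigl(\frac L\nu\Bigr)^{(l+1)/2}\log\frac{2L}{\nu}, \tag{4}$$

*where $C_l$ depends only on $l$.*

The two bounds are proven in Sections 5.4 and 5.5. They do not involve the dwell time, the modulus of continuity or the number of modes.

**Theorem 4.4.** *For each $l\ge2$ there is $c_l>0$ with the following property. For every sufficiently small $\nu>0$ there is a regular, periodic, piecewise constant $Q$ with mean violation $\nu$ such that*

$$\kappa_*\ge c_2\,\nu^{-3}\quad\text{if }l=2,\qquad \kappa_*\ge c_l\,\nu^{-(l+1)/2}\quad\text{if }l\ge3 .$$

*Its values are nondegenerate and satisfy $\|Q\|\le2$ and $\|Q^{-1}\|\le3$, and (2) holds with $\beta=1/5$ and a suitable $T$.*

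The proof is given in Section 6.

**Remark 4.5.** For regular switching between invertible nondegenerate modes, the worst-case exponent of $1/\nu$ is thus exactly $3,\,2,\,\frac52,\,3,\,\frac72,\dots$ for $l=2,3,4,5,6,\dots$. In the time-invariant case it is $1$, see Section 7.1.

## 5 Stability Analysis

Throughout this section, $Q$ is regular. Fix intervals $[s_j,t_j]$ with $t_j-s_j\to\infty$ on which the averages of $[\lambda]^-$ tend to $\nu$. Let $\Phi_\Gamma$ be the transition matrix of (1), now also for complex $\Gamma$, and define

$$\langle g\rangle=\limsup_{j\to\infty}\frac1{t_j-s_j}\int_{s_j}^{t_j}g\,dt,\qquad 
\Lambda(\Gamma)=\limsup_{j\to\infty}\frac{\log\|\Phi_\Gamma(t_j,s_j)\|}{t_j-s_j}.$$

Each quotient in the definition of $\Lambda$ is at most $L\|\Gamma\|$. If $1\le\kappa<\kappa_*$, then

$$\Lambda(\Gamma)\le0\qquad\text{for all }\Gamma\in\mathcal G_\kappa. \tag{5}$$

This is the only consequence of stability that is used. In particular, the stability constants may depend on $\Gamma$ in an arbitrary way.

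### 5.1 Complex Gains

**Lemma 5.1.** *Let $\Gamma(\zeta)$ be affine in $\zeta\in\mathbb C$, with $\|\Gamma(\zeta)\|\le k$ for $|\zeta|\le1$. If $\Lambda(\Gamma(\zeta))\le c$ for $\zeta\in[0,1]$, where $c\ge0$, then*

$$\Lambda(\Gamma(\zeta))\le c+\frac4\pi Lk\arctan\sqrt{|\zeta|}\qquad\text{for }|\zeta|<1.$$

*Proof.* For $\zeta\notin[0,1)$, write $\zeta=\omega^2$ with $\omega$ in the open upper half disc. The functions $(t_j-s_j)^{-1}\log\|\Phi_{\Gamma(\omega^2)}(t_j,s_j)\|$ are subharmonic in $\omega$, continuous, and at most $Lk$ on the closed half disc. Their upper limit is at most $c$ on the diameter. The harmonic measure of the semicircle at $\omega$ is

$$\frac2\pi\arg\frac{1+\omega}{1-\omega}=\frac2\pi\arctan\frac{2\operatorname{Im}\omega}{1-|\omega|^2}\le\frac4\pi\arctan|\omega| .$$

The claim follows by bounding each function by its boundary integral and applying the reverse Fatou lemma. ∎

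**Lemma 5.2.** *If (5) holds, then $\Lambda(\Gamma_0)\le2L\|\Gamma_0\|/\sqrt\kappa$ for every real symmetric positive semidefinite $\Gamma_0$.*

*Proof.* The claim is trivial for $\kappa\le4$. Otherwise, let $k=\|\Gamma_0\|$ and

$$\Gamma(\zeta)=kI-(1-\zeta)(1-1/\kappa)(kI-\Gamma_0).$$

This matrix is normal, with eigenvalues of the form $k-d+\zeta d$, where $0\le d\le k-k/\kappa$. Its norm is therefore at most $k$ for $|\zeta|\le1$, and it belongs to $\mathcal G_\kappa$ for $\zeta\in[0,1]$. It equals $\Gamma_0$ at $\zeta=-1/(\kappa-1)$. Apply Lemma 5.1 with $c=0$ and use $\arctan\frac1{\sqrt{\kappa-1}}=\arcsin\frac1{\sqrt\kappa}\le\frac{\pi}{2\sqrt\kappa}$. ∎

### 5.2 Growth at High Gain

The next lemma is a version with jumps of the classical argument for slowly varying systems, cf. Coppel (1978). An eigenvector is called *dominant* if it belongs to the eigenvalue with the largest real part.

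**Lemma 5.3.** *Let $N(t)=XQ(t)Y$ be square, with constant complex matrices $X,Y$. Suppose that*

1. *the eigenvalues of each matrix in $X\mathcal QY$ have pairwise distinct real parts, and*
2. *at each jump, the dominant left eigenvector of $N(t)$ does not annihilate the dominant right eigenvector of $N(t-)$.*

*Then, for every $\delta>0$ and all sufficiently large $k$, there is a constant $C$ such that the transition matrix of $\dot\psi=kN(t)\psi$ satisfies*

$$\log\|\Psi_k(t,s)\|\ge k\int_s^t\bigl(\alpha(N(\sigma))-\delta\bigr)\,d\sigma-C\qquad\text{for all }t\ge s\ge0 .$$

*Proof.* For small $h$, partition the time axis into intervals with lengths in $[h,2h]$, so that every jump instant is an endpoint. Let $N_i$ be the initial value of $N$ on the $i$-th interval. Let the columns of $V_i$ be unit eigenvectors of $N_i$, the dominant one first.

By compactness, the gaps between real parts are at least some $g>0$, and the $V_i^{-1}$ are uniformly bounded. Hence $G_i=V_{i+1}^{-1}V_i$ satisfies $\|G_i\|\le c_1$. The number $|(G_i)_{11}|$ is a continuous function of $(N_i,N_{i+1})$. It equals one when the two matrices coincide, and it is positive at the finitely many jump pairs. Thus $|(G_i)_{11}|\ge c_2>0$ for small $h$. The constants $g,c_1,c_2$ do not depend on $h$.

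On the $i$-th interval, write $V_i^{-1}\psi=(\xi_1,\xi')$ and $p=\|\xi'\|/|\xi_1|$. The deviation $\|V_i^{-1}(N(t)-N_i)V_i\|$ is bounded by a number $\varepsilon$ that tends to zero with $h$. Therefore, almost everywhere,

$$\dot p\le k\bigl(-gp+\varepsilon(1+p)^2\bigr),\qquad \frac d{dt}\log|\xi_1|\ge k\bigl(\alpha(N_i)-\varepsilon(1+p)\bigr). \tag{6}$$

Set $r=c_2/(2c_1)\le1/2$. Choose $h$ so small that $\varepsilon(1+2/r)^2\le gr/2$, and then $k$ so large that $khgr/2\ge2/r$.

If $p\le2/r$ at the start of an interval, then (6) shows that this bound persists and that $p\le r$ at the end. The change of coordinates by $G_i$ then multiplies $|\xi_1|$ by at least $c_2-c_1r=c_2/2$ and leaves $p\le4c_1/c_2=2/r$.

For a solution starting with $p=0$, the quantities $\|\psi\|$ and $|\xi_1|$ are consequently comparable at all times. Over each interval and the subsequent change of coordinates, $\log|\xi_1|$ grows at a mean rate of at least

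$$k\bigl(\alpha(N_i)-\varepsilon(1+2/r)\bigr)-h^{-1}|\log(c_2/2)| .$$

Since $\alpha$ is uniformly continuous on bounded sets, taking first $h$ small and then $k$ large proves the claim. ∎

### 5.3 Reduction to Two Inputs

For vectors $e,f\in\mathbb R^l$, write

$$W=[\,e\ \ f\,],\qquad W^TQW=\begin{bmatrix}q&b\\a&d\end{bmatrix},\qquad\Delta=qd-ab .$$

**Lemma 5.4.** *For a dense set of unit vectors $e$, there is a unit vector $f\perp e$ such that*

- *(i) $q$ and $\Delta$ have no common zero on $\mathcal Q$;*
- *(ii) $(q_1a_2-q_2a_1)(q_1b_2-q_2b_1)\ne0$ for each jump pair $(Q_1,Q_2)$ of matrices that are not proportional.*

*Proof.* Both properties are unaffected by scaling $e$ and $f$ and by adding a multiple of $e$ to $f$. It therefore suffices to prove them for almost every $e$ and, given $e$, almost every $f$.

(i) Under (R2)(a), $\Delta\ne0$ whenever $e,f$ are independent. Under (R2)(b), the following fact is used.

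> If a set of matrices of rank at least $r$ has zero $r$-dimensional Hausdorff measure, then the union of their kernels is a Lebesgue null set.

To see this, decompose the set into countably many parts, on each of which the $r$-th singular value is at least some $c>0$. Cover a part by subsets with diameters $\delta_i$ such that $\sum\delta_i^r$ is arbitrarily small, and pick $Z_i$ from the $i$-th subset. The corresponding kernel vectors $x$ in the unit ball satisfy $\|Z_ix\|\le\delta_i$, which confines them to a set of volume $O((\delta_i/c)^r)$.

Apply the fact with $r=1$ to the elements of $\mathcal Q$ of rank one, with $r=2$ to all others, and likewise to the transposes. For almost every $e$, this gives $Qe\ne0$ and $Q^Te\ne0$ on all of $\mathcal Q$.

The cone $\{e:e^TQe=0\}$ is null unless $Q$ is skew-symmetric. Since $\mathcal Q$ has finite length, Fubini's theorem shows that $\mathcal Q_e=\{Q\in\mathcal Q:e^TQe=0\}$ has zero length for almost every $e$. Now apply the fact with $r=1$ to the nonzero rows $e^TQ$ and $e^TQ^T$ with $Q\in\mathcal Q_e$. For almost every $f$, one obtains $\Delta=-ab\ne0$ on $\mathcal Q_e$.

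(ii) The first factor is the polynomial $f^T(q_1Q_2e-q_2Q_1e)$. Suppose that it vanishes identically. Since $Q_1$ is not skew-symmetric, $q_1\ne0$ on a dense set, so $Q_1e$ and $Q_2e$ are linearly dependent for all $e$. Write $Q_2e=c(e)Q_1e$ whenever $Q_1e\ne0$. If $Q_1e$ and $Q_1e'$ are independent, linearity gives $c(e)=c(e+e')=c(e')$. As $Q_1$ has rank at least two, $c$ is constant, and the matrices are proportional. This contradiction shows that the factor is nonzero almost everywhere. The second factor is treated by transposition. ∎

**Proposition 5.5.** *If (5) holds, then every unit vector $e$ satisfies*

$$\bigl\langle[e^TQe]^-\bigr\rangle\le 2L/\sqrt\kappa .$$

*Proof.* By continuity, it suffices to consider $e,f$ as in Lemma 5.4. Let $N_\zeta=-\operatorname{diag}(1,\zeta)W^TQW$. It is first shown that Lemma 5.3 applies to $N_{\mathrm iy}$ for all small $y>0$.

The eigenvalues of $N_{\mathrm iy}$ have equal real parts only if the discriminant

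$$(q+\mathrm iyd)^2-4\mathrm iy\Delta=q^2-y^2d^2+2\mathrm iy(qd-2\Delta)$$

is real and nonpositive. On the compact subset of $\mathcal Q$ where $qd=2\Delta$, property (i) keeps $q$ away from zero. The discriminant is positive there for small $y$, and it is not real elsewhere. This proves the first hypothesis.

If the matrices at a jump are proportional, the factor is positive by (R1), and the second hypothesis is obvious. At any other jump, its failure would give the two $2\times2$ matrices a common eigenvector, so their commutator would be singular. The diagonal entries of this commutator are $O(\zeta)$, and its off-diagonal entries are $q_1b_2-q_2b_1+O(\zeta)$ and $-\zeta(q_1a_2-q_2a_1)+O(\zeta^2)$. Its determinant is thus

$$\zeta\,(q_1a_2-q_2a_1)(q_1b_2-q_2b_1)+O(\zeta^2),$$

which is nonzero for small $\zeta\ne0$ by (ii).

Now set $\Gamma(\zeta)=kW\operatorname{diag}(1,\zeta)W^T$. If $\dot\psi=kN_\zeta\psi$, then $z=W\psi$ solves (1), and $\|z\|=\|\psi\|$. For $\zeta\in[0,1]$, the matrix $\Gamma(\zeta)$ is positive semidefinite with norm $k$. Lemmas 5.1–5.3 therefore yield, for large $k$,

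$$\langle\alpha(N_{\mathrm iy})\rangle-\delta\le\frac{\Lambda(\Gamma(\mathrm iy))}{k}\le\frac{2L}{\sqrt\kappa}+2L\sqrt y .$$

Let $\delta\to0$ and then $y\to0$. The function $\alpha(N_{\mathrm iy})$ converges uniformly to $\alpha(N_0)=[q]^-$, which proves the claim. ∎

### 5.4 Converse Theorem and General Bound

Let $\mathbb E$ denote the average over a uniformly distributed unit vector $e$. Fix $t$, put $\mu=[\lambda(t)]^-$, and suppose $\mu>0$. If $e$ makes the angle $\theta\in[0,\pi/2]$ with an eigenline belonging to $\lambda(t)$, then $e^TQe\le-\mu+2L\theta^2$. This is at most $-\mu/2$ for $\theta\le r=\frac12\sqrt{\mu/L}$. By concavity of the sine, that event has probability

$$\frac{\int_0^r\sin^{l-2}\theta\,d\theta}{\int_0^{\pi/2}\sin^{l-2}\theta\,d\theta}\ge\Bigl(\frac{2r}\pi\Bigr)^{l-1}.$$

Averaging over time and using Jensen's inequality gives

$$\bigl\langle\mathbb E[e^TQe]^-\bigr\rangle\ge\frac{L}{2\pi^{l-1}}\Bigl(\frac\nu L\Bigr)^{(l+1)/2}. \tag{7}$$

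*Proof of (3).* Let $1\le\kappa<\kappa_*$. By the reverse Fatou lemma and Proposition 5.5, the left side of (7) is at most $2L/\sqrt\kappa$. Hence $\kappa\le16\pi^{2l-2}(L/\nu)^{l+1}$, and (3) follows from $16<\pi^4$. ∎

*Proof of Theorem 4.1.* Necessity follows from (3). For sufficiency, use the function $V=z^T\Gamma^{-1}z$ of Seeber and Tranninger (2021). If $\Gamma$ has smallest eigenvalue $\gamma$ and condition number $\kappa$, then $\gamma V\le\|z\|^2\le\kappa\gamma V$, and

$$\dot V\le-2\lambda\|z\|^2\le-2\gamma\bigl(\lambda-(\kappa-1)[\lambda]^-\bigr)V .$$

Together with (2), this proves UES whenever

$$(\kappa-1)\nu<\beta, \tag{8}$$

and in particular for every gain if $\nu=0$. In the periodic case, $\nu$ is the mean of the nonnegative, right-continuous function $[\lambda]^-$. It is zero only if that function vanishes identically. ∎

**Remark 5.6.** For periodic $Q$, $\Lambda$ is the largest real part of the Floquet exponents. Since only (5) was used, a gain with an exponentially growing solution exists in $\mathcal G_\kappa$ whenever $\kappa$ exceeds the bound (3).

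### 5.5 Switched Loops with Three or More Inputs

The improvement (4) uses all $l$ inputs at once.

**Lemma 5.7.** *Let $Q$ take finitely many values, all invertible and nondegenerate. If (5) holds with $\kappa>1$, then $\langle\alpha(-\Gamma Q)\rangle\le0$ for all $\Gamma\in\mathcal G_\kappa$.*

*Proof.* Call an invertible complex symmetric matrix $\Gamma$ *exceptional* in either of two cases:

- (A) for two modes $Q_1,Q_2$ that are not proportional, a left eigenvector of $\Gamma Q_2$ annihilates a right eigenvector of $\Gamma Q_1$;
- (B) for some mode $Q_1$, the matrix $\Gamma Q_1$ has a multiple eigenvalue.

A multiple eigenvalue has a left eigenvector that annihilates one of its right eigenvectors. Let $P=\Gamma^{-1}$, and write the right and left eigenvectors as $v$ and $(Pw)^T$. In both cases there are $\sigma_1,\sigma_2\ne0$ with

$$Pv=\sigma_1Q_1v,\qquad Pw=\sigma_2Q_2^Tw,\qquad w^TPv=0,$$

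where $Q_2=Q_1$ and $\sigma_2=\sigma_1$ in case (B). It follows that $w^TQ_1v=w^TQ_2v=0$.

Complex dimensions are now counted, with $v$ and $w$ taken up to scale. Bilinear forms of rank at least two are irreducible polynomials. In case (A), the last two equations therefore define a set of codimension two, and $(v,w,\sigma_1,\sigma_2)$ ranges over a set of dimension at most $(2l-4)+2$. In case (B), the dimension is at most $(2l-3)+1$. If $v$ and $w$ are independent, prescribing $Pv$ and $Pw$ imposes $2l-1$ independent linear conditions on the symmetric matrix $P$.

If $v$ and $w$ are dependent, then $v^TQ_1v=0$. This equation is nontrivial, so $(v,\sigma_1)$ ranges over a set of dimension at most $l-1$, while prescribing $Pv$ imposes $l$ conditions.

In every case, the conditions outnumber the parameters. The exceptional matrices thus lie in a proper algebraic subset, and the other gains are dense in $\mathcal G_\kappa$.

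For such a gain, Lemma 5.3 applies to $N=-(1+\mathrm iy)\Gamma Q$ for all small $y>0$. Combining it with Lemma 5.1 for the family $k(1+\zeta)\Gamma$ gives $\langle\alpha(N)\rangle\le4L\|\Gamma\|\sqrt y$. Let $y\to0$, and extend the result to all of $\mathcal G_\kappa$ by continuity. ∎

The next lemma shows that, for $l\ge3$, no mode can provide much damping for ill-conditioned gains of all orientations. From here on, $C$ denotes constants that depend only on $l$.

**Lemma 5.8.** *Let $l\ge3$, $0<\varepsilon\le1$ and $\Gamma_e=ee^T+\varepsilon I$. Every real matrix $R$ with $\|R\|\le1$ satisfies*

$$\mathbb E\,\alpha(-\Gamma_eR)\ge\frac1l\,\mathbb E[e^TRe]^--C\varepsilon\log\frac2\varepsilon .$$

*Proof.* The inequality $\alpha(-\Gamma_eR)\ge-\operatorname{tr}(\Gamma_eR)/l$ implies $[\alpha(-\Gamma_eR)]^+\ge[e^TRe]^-/l-\varepsilon$. It remains to bound the mean of $\rho=[\alpha(-\Gamma_eR)]^-\le2$.

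If $\rho>0$, all roots of $\det(sI+\Gamma_eR)$ have real part at most $-\rho$. Hence

$$\det(sI+\Gamma_eR)=\sum_{j=0}^lp_js^{l-j}=\sum_{j=0}^l\tilde p_j(s+\rho)^{l-j}$$

with $\tilde p_0=1$ and all $\tilde p_j\ge0$. Comparing coefficients gives $p_1=\tilde p_1+l\rho>0$ and

$$p_3\ge\binom{l-1}2\tilde p_1\rho^2+\binom l3\rho^3\ge\frac{\rho^2p_1}3 . \tag{9}$$

Let $S$ be the symmetric part of $R$. In an orthonormal eigenbasis of $\Gamma_e$, the coefficient $p_3$ is a sum of the principal $3\times3$ minors of $R$, with weights at most $2\varepsilon^2$. These minors vanish for skew-symmetric matrices, so $p_3\le C\varepsilon^2\|S\|$.

Furthermore, $p_1=e^TMe$ with $M=S+\varepsilon(\operatorname{tr}S)I$. From $S=M-\frac{\varepsilon\operatorname{tr}M}{1+\varepsilon l}I$ one obtains $\|S\|\le2\|M\|$. By (9), the event $\rho>s>0$ therefore implies

$$0<e^TMe\le C(\varepsilon/s)^2\|M\| .$$

For $M\ne0$, the event $|e^TMe|\le\delta\|M\|$ has probability at most $C\sqrt\delta$. Indeed, write $e=x/\|x\|$ with $x$ uniform in the unit ball. The event implies $|x^TMx|\le\delta\|M\|$. On each line parallel to an eigenvector with eigenvalue $\pm\|M\|$, this inequality holds on a set of length at most $2\sqrt{2\delta}$.

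Consequently $\rho>s$ has probability at most $\min(1,C\varepsilon/s)$. Integration over $0<s\le2$ completes the proof. ∎

*Proof of (4).* Let $2\le\kappa<\kappa_*$ and $\varepsilon=1/(\kappa-1)$, so that $\Gamma_e\in\mathcal G_\kappa$. Lemma 5.7 and the reverse Fatou lemma give $\langle\mathbb E\,\alpha(-\Gamma_eQ)\rangle\le0$. Lemma 5.8 with $R=Q(t)/L$ and (7) then yield

$$(\nu/L)^{(l+1)/2}\le C\,\frac{\log\kappa}{\kappa},$$

which implies (4). ∎

## 6 Worst-Case Examples

This section proves Theorem 4.4. The modes are chosen first, and they are then arranged into a switching signal.

### 6.1 Modes That Are Rarely Unstable

For $0<\eta\le1/100$ and an orthonormal pair $e,f$, let

$$R_{e,f}=I-(1+\eta)ee^T+fe^T-ef^T .$$

The smallest eigenvalue of its symmetric part is $-\eta$. It acts as $\begin{bmatrix}-\eta&-1\\1&1\end{bmatrix}$ on the span of $e,f$ and as the identity on the orthogonal complement. Hence $\|R_{e,f}\|\le2$ and $\|R_{e,f}^{-1}\|\le3$.

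**Lemma 6.1.** *Let $(e,f)$ be uniformly distributed over the orthonormal pairs. There is $C_0$, depending only on $l$, such that every gain with $\|\Gamma\|=1$ satisfies*

$$\mathbb E\,\alpha(-\Gamma R_{e,f})\le C_0\,\eta^{(l+1)/2}.$$

*Proof.* By orthogonal invariance, take $\Gamma=\operatorname{diag}(\gamma_i)$. Write $R=R_{e,f}$, and suppose that $-\Gamma Rv=sv$ with $v\ne0$ and $\operatorname{Re}s>0$. Then

$$\operatorname{Re}\bigl(\bar v_i(Rv)_i\bigr)=-\operatorname{Re}s\,\frac{|v_i|^2}{\gamma_i}\le0\qquad\text{for each }i. \tag{10}$$

The sum of these terms is negative, which forces $e^Tv\ne0$. Normalize $v=e+w$ with $e^Tw=0$. The sum then equals $\|w\|^2-\eta$. It follows that $\operatorname{Re}s\le\eta$, that $\|w\|\le\sqrt\eta$, and that each term in (10) has modulus at most $\eta$. Moreover, $\|Rv-f\|=\|Rw-\eta e\|\le3\sqrt\eta$.

Put $\delta=10\sqrt\eta\le1$. If $|e_i|\ge\delta$ and $|f_i|\ge\delta$, the $i$-th term in (10) would have modulus at least $(1-0.1-0.3-0.03)|e_if_i|>\eta$. Hence there is an index set $\mathcal J$ such that

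$$|e_i|<\delta\ \text{ for }i\in\mathcal J,\qquad|f_i|<\delta\ \text{ for }i\notin\mathcal J .$$

The projection of a uniform unit vector onto a fixed $j$-dimensional subspace has norm at most $\sqrt l\,\delta$ with probability at most $C\delta^j$. The condition on $e$ thus has probability at most $C\delta^{|\mathcal J|}$. Given $e$, the vector $f$ is uniform on the unit sphere of $e^\perp$. The vectors of $e^\perp$ that are supported outside $\mathcal J$ form a subspace of dimension at least $l-|\mathcal J|-1$. The condition on $f$ therefore has conditional probability at most $C\delta^{l-|\mathcal J|-1}$.

Summing over $\mathcal J$ shows that $\alpha(-\Gamma R)$ is positive with probability at most $C\eta^{(l-1)/2}$. Since it never exceeds $\eta$, the claim follows. ∎

### 6.2 Switching on Many Time Scales

Fast switching is governed by the average of the modes, and slow switching by their eigenvalues. Intermediate speeds may cause resonance. The following construction uses many speeds, of which at most one is intermediate for any given gain.

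**Lemma 6.2.** *Let $Q_1,\dots,Q_N$ have norm at most $2$, and let their sum have a positive definite symmetric part. Suppose that $\sum_j\alpha(-\Gamma Q_j)<0$ for all $\Gamma\in\mathcal G_\kappa$. Then there is a periodic, piecewise constant $Q$, spending equal time on each entry of the list, for which all gains in $\mathcal G_\kappa$ are stabilizing.*

*Proof.* Let $\Gamma$ range over the compact set of gains in $\mathcal G_\kappa$ with norm one. Define $A_j=\Gamma^{1/2}Q_j\Gamma^{1/2}$ and

$$\varphi(s)=\frac1s\log\bigl\|\exp(-sA_N)\cdots\exp(-sA_1)\bigr\|\le2N .$$

As $s\to0$, $\varphi(s)$ tends to the largest eigenvalue of the symmetric part of $-\sum A_j$, which is negative. For large $s$, the Schur form gives $\|\exp(-sA_j)\|\le C(1+s)^{l-1}\exp(s\alpha(-A_j))$, and thus $\varphi(s)\le\sum_j\alpha(-\Gamma Q_j)+o(1)$. Both estimates are uniform in $\Gamma$. Hence there are $c>0$ and an integer $b\ge2$, independent of $\Gamma$, such that $\varphi(s)\le-c$ outside the interval $(b^{-1/2},b^{1/2})$.

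Choose $m$ with $(m-1)c>2N$. One period consists of $m$ stages. Stage $i$ runs $b^i$ times through the list and holds each entry for the time $b^{-i}$.

For the gain $k\Gamma$ with $k>0$, and in the coordinates $\Gamma^{-1/2}z$, the transition matrix of stage $i$ has norm at most $\exp(k\varphi(kb^{-i}))$. At most one of the numbers $kb^{-i}$ lies in the exceptional interval. The monodromy matrix therefore has norm at most $\exp\bigl(k(2N-(m-1)c)\bigr)<1$. ∎

*Proof of Theorem 4.4.* Set $\eta=3\nu$. The function $(\Gamma,e,f)\mapsto\alpha(-\Gamma R_{e,f})$ is uniformly continuous for $\|\Gamma\|\le1$. The expectation in Lemma 6.1 can thus be approximated by a finite average, uniformly in $\Gamma$. This yields matrices $R_1,\dots,R_n$ of the form $R_{e,f}$ with

$$\frac1n\sum_{j=1}^n\alpha(-\Gamma R_j)\le2C_0\eta^{(l+1)/2}\qquad\text{for all gains with }\|\Gamma\|=1 .$$

For $l\ge3$, append $2n$ copies of $I$ and set $\kappa=\eta^{-(l+1)/2}/(2C_0)$. Every normalized $\Gamma\in\mathcal G_\kappa$ has $\alpha(-\Gamma)\le-1/\kappa$, so the sum in Lemma 6.2 is negative.

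For $l=2$, set $\sigma=5C_0\eta^{3/2}$ and $\kappa=\sigma^{-2}$, where $\nu$ is so small that $\sigma\le1$. Append $n$ copies of $I$ and $n$ copies of

$$D=\begin{bmatrix}\sigma&-1\\1&\sigma\end{bmatrix}.$$

If $\Gamma$ has the eigenvalues $1$ and $\varepsilon\in[\sigma^2,1]$, then $\Gamma D$ has trace $\sigma(1+\varepsilon)$ and determinant $\varepsilon(1+\sigma^2)$. Its discriminant is negative, so $\alpha(-\Gamma D)\le-\sigma/2<-2C_0\eta^{3/2}$. The sum in Lemma 6.2 is again negative.

In both cases the sum of the list has a positive definite symmetric part. Lemma 6.2 therefore provides a periodic $Q$ with $\kappa_*\ge\kappa$.

Exactly one third of the time is spent at $\lambda=-\eta$, and $\lambda$ is positive otherwise. The mean violation is thus $\nu$. The mean of $\lambda$ is at least $(1-\eta)/3>1/5$, which gives (2). All modes obey the stated norm bounds, are invertible, and have positive trace. Hence none is degenerate or a negative multiple of another, and $Q$ is regular. ∎

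**Remark 6.3.** The mode $D$ explains the exceptional exponent for two inputs. It couples the weakly controlled direction to the strongly controlled one, so that both decay at a rate of order $\kappa^{-1/2}$ rather than $\kappa^{-1}$. Lemma 5.8 shows that this is impossible, on average over the orientation of the gain, once there are two weakly controlled directions.

## 7 Special Cases

### 7.1 Time-Invariant Case

Let $Q$ be constant with $\nu>0$, and choose a unit vector with $e^TQe=-\nu$. The matrix $(ee^T+\varepsilon I)Q$ has negative trace for $\varepsilon<\nu/(lL)$, so $\kappa_*\le1+lL/\nu$.

This order is attained by $Q=R_{e,f}$ with $l=2$ and $\eta=\nu$. For a gain with eigenvalues $1$ and $1/\kappa$, the determinant of $\Gamma Q$ is positive and its trace is at least $1/\kappa-\nu$. Hence $\kappa_*\ge1/\nu$.

The Lyapunov estimate (8) certifies the same order $1/\nu$ for time-varying loops. The larger exponents in Theorem 4.4 are thus an effect of time variation that this estimate does not capture.

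### 7.2 Loops That Are Not Regular

The following periodic loops satisfy (2) and have $\nu>0$, although every gain is stabilizing. Theorem 4.1 is therefore false without a regularity assumption.

*Zero crossings and reversals.* For $Q(t)=q(t)I$, the transition matrix is $\exp(-\Gamma\int q)$. Every gain is stabilizing if $q$ has positive mean. The choice $q(t)=1+2\sin t$ violates (R2) because $0\in\mathcal Q$. Alternating between $q=2$ and $q=-1$ on unit intervals violates only the exclusion of negative multiples in (R1). The same examples rule out a converse for $l=1$.

*Modes of rank one.* Let $l=2$ and

$$E_1=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad E_2=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad X=\exp(-\Gamma E_1),\qquad Y=\exp(-\Gamma E_2).$$

Both $X$ and $Y$ belong to the group of invertible matrices $I+gw^T$, where $g$ is the first column of $\Gamma$. The elements of determinant one have $w^Tg=0$ and hence commute with each other. In particular, $U=XYX^{-1}Y^{-1}$ and $Z=X^{-1}Y^{-1}XY$ satisfy

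$$UZU^{-1}Z^{-1}=I\qquad\text{for every }\Gamma .$$

This product of sixteen factors is the transition matrix of a signal that takes the values $\pm E_1,\pm E_2$ on sixteen unit intervals and never switches from a mode to its negative. Append $Q=I$ for seventeen time units and repeat periodically. The monodromy matrix is $\exp(-17\Gamma)$, so every gain is stabilizing. The only part of Definition 3.1 that fails is the rank requirement in (R1).

## 8 Conclusion and Outlook

For regular loops that satisfy the excitation condition (2), the semidefiniteness hypothesis of Seeber and Tranninger can be weakened to a vanishing mean violation and no further. For regular periodic loops it cannot be weakened at all. A positive mean violation limits the admissible condition number of the integral gain. The worst-case order of this limit was determined for two inputs, and up to a logarithm for switching between invertible modes with three or more inputs.

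Three questions remain open. For general regular loops with $l\ge3$, the optimal exponent is only shown to lie between $(l+1)/2$ and $l+1$. It is not known whether the logarithm in (4) can be removed. Finally, the proof needs the finite length of $\mathcal Q$ for $l\ge3$ and the restrictions on skew-symmetric values, but no example is known in which the converse fails for lack of either.

## References

Anderson, B.D.O., 1977. Exponential stability of linear equations arising in adaptive identification. *IEEE Transactions on Automatic Control* 22, 83–88.

Arrow, K.J., McManus, M., 1958. A note on dynamic stability. *Econometrica* 26, 448–454.

Avila, A., 2011. Density of positive Lyapunov exponents for SL(2,ℝ)-cocycles. *Journal of the American Mathematical Society* 24, 999–1014.

Carlson, D., 1968. A new criterion for H-stability of complex matrices. *Linear Algebra and its Applications* 1, 59–64.

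Casasanta, J.-P., Simpson-Porco, J.W., 2026. A Lyapunov characterization of robust D-stability with application to decentralized integral control of LTI systems. arXiv:2603.13608.

Coppel, W.A., 1978. *Dichotomies in Stability Theory*. Springer.

Herman, M.R., 1983. Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2. *Commentarii Mathematici Helvetici* 58, 453–502.

Kushel, O.Y., 2019. Unifying matrix stability concepts with a view to applications. *SIAM Review* 61, 643–729.

Morgan, A.P., Narendra, K.S., 1977. On the uniform asymptotic stability of certain linear nonautonomous differential equations. *SIAM Journal on Control and Optimization* 15, 5–24.

Ostrowski, A., Schneider, H., 1962. Some theorems on the inertia of general matrices. *Journal of Mathematical Analysis and Applications* 4, 72–84.

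Ransford, T., 1995. *Potential Theory in the Complex Plane*. Cambridge University Press.

Seeber, R., Tranninger, M., 2021. Integral state-feedback control of linear time-varying systems: A performance preserving approach. arXiv:2111.03380.

Sorets, E., Spencer, T., 1991. Positive Lyapunov exponents for Schrödinger operators with quasi-periodic potentials. *Communications in Mathematical Physics* 142, 543–566.
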